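\documentclass[12pt, reqno]{amsart}

\usepackage{amssymb, amsmath, fullpage}
\usepackage[colorlinks, citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\qede}{\hfill $\diamond$}
\newcommand{\N}{\mathbb N}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\inte}{\mathrm{int}}
\newcommand{\wX}{\widetilde X}

\begin{document}
\title{Interpolation of convex functions on monoids: the exact conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the commutative monoids on which a generalised affine function can be placed between every convex function and every concave minorant of it. The answer consists of two conditions on segments. It corrects and completes the interpolation theorem of Borwein and Giladi, which fails on some semidivisible groups and holds on many monoids that are not semidivisible. For groups we also find the exact hypotheses for real-valued interpolation and for Fenchel duality. Both are strictly weaker than semidivisibility.
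\end{abstract}

\maketitle

\section*{Part I: Interpolation on monoids}

\section{Introduction}

On a real vector space, a convex function $f$ and a concave function $g\le f$ can be separated by a function that is both convex and concave, provided that infinite values are allowed. The same question makes sense on a commutative monoid $X$, once convex combinations are replaced by relations
\begin{align}\label{relation}
mx=\sum_{i=1}^n m_ix_i,\qquad m=\sum_{i=1}^n m_i,\qquad m_i\in\N=\{1,2,\dots\}.
\end{align}
Borwein and Giladi~\cite{BG18} developed convex analysis from~\eqref{relation}. Their interpolation theorem~\cite[Theorem 4.2]{BG18} asserts that separation is always possible when $X$ is \emph{semidivisible}, that is, when $pX=X$ for some prime $p$. They also showed that it can fail on $\Z^2$.

The corresponding problem for subadditive functions goes back to Mazur and Orlicz~\cite{MO53} and Kaufman~\cite{Kau66}. For sets, the closest result is due to Jarczyk and P\'ales~\cite[Theorem 17]{JP15}, building on~\cite{Pal89}. They separate subsets $A,B$ of any commutative semigroup by complementary convex sets, assuming that no sum of $n$ elements of $A$ equals a sum of $n$ elements of $B$. For disjoint convex sets this assumption is automatic in a divisible semigroup~\cite[Proposition 14]{JP15}, but not in general. Li and Mastroeni~\cite{LM25, LM26} separate convex sets in groups under core-type assumptions on the sets. Midpoint convexity on groups is studied in~\cite{JL09}. None of these results identifies the monoids on which interpolation always succeeds.

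We solve this problem for all commutative monoids, with no cancellation or finiteness assumption. Work modulo torsion. Theorem~\ref{thm main} says that interpolation always succeeds if and only if two things happen. First, $X$ contains the rational segment between any two independent elements. Second, if $x\ne0$ and $y$ is not parallel to $x$, then the points of $X$ on the open segment from $x$ to $y$ accumulate at $x$. The terms are defined in Section~\ref{sec basics}. It turns out that semidivisibility is neither necessary nor sufficient. In particular, \cite[Theorem 4.2]{BG18} is false as stated, already on $\Z[1/2]^2$. Section~\ref{sec examples} contains this and other examples, and Section~\ref{sec main} contains the proof of the characterisation.

Part II concerns functions with some finite values. In Section~\ref{sec finite} we show that the statement of Borwein and Giladi is true whenever $f$ and $g$ are finite at a common point, and we lower the divisibility assumption. For a group $X$ with torsion subgroup $X_{\rm tor}$, interpolation always succeeds in rank at most one. In higher rank the exact conditions are as follows.
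\begin{center}
\begin{tabular}{ll}
\emph{Functions} & \emph{Necessary and sufficient condition}\\ \hline
arbitrary & $X/X_{\rm tor}$ is divisible\\
finite at a common point & $X/X_{\rm tor}$ has no nonzero pure cyclic subgroup\\
real-valued & $X/X_{\rm tor}$ is dense in $\Q\otimes X$ for every seminorm\\
real-valued, $X$ of countable rank & $\Hom(X,\Z)=0$
\end{tabular}
\end{center}
In Section~\ref{sec fenchel} we prove that the second of these conditions also characterises Fenchel duality. Section~\ref{sec conc} lists what remains open.

\section{Convexity and segments}\label{sec basics}

All monoids and groups are commutative and written additively. We write $\Q_+$ for the nonnegative rationals.

\subsection{Convex sets and functions}
We use the definitions of~\cite{BG18}. A set $A\subseteq X$ is \emph{convex} if~\eqref{relation} and $x_1,\dots,x_n\in A$ imply $x\in A$. A function $f:X\to[-\infty,\infty]$ is \emph{convex} if $mf(x)\le\sum m_if(x_i)$ whenever~\eqref{relation} holds and all $f(x_i)<\infty$. A function $g$ is \emph{concave} if $-g$ is convex. A function is \emph{generalised affine} if it is both convex and concave.

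\begin{definition}[Interpolation and Stone properties]
A \emph{pair} $(f,g)$ on $X$ consists of a convex $f$ and a concave $g$ with $g\le f$. An \emph{interpolant} is a generalised affine function $a$ with $g\le a\le f$. The monoid has the \emph{interpolation property} if every pair has an interpolant. It has the \emph{Stone property} if any two disjoint convex sets are contained in complementary convex sets.
\end{definition}

\subsection{The rational hull}
Let $X_\Q$ be the monoid of fractions $x/n$, with $x\in X$ and $n\in\N$, where $x/n=y/m$ if $kmx=kny$ for some $k\in\N$. It is uniquely divisible, so its elements can be multiplied by scalars in $\Q_+$. It need not be cancellative. Let $\wX$ be the image of $X$ under $x\mapsto x/1$. If $X$ is a group, then $\wX=X/X_{\rm tor}$ and $X_\Q=\Q\otimes X$, and the dimension of this space is the \emph{rank} of $X$.

If $kx=ky$, then every convex function takes the same value at $x$ and $y$. Also, a relation~\eqref{relation} holds in $\wX$ exactly when a multiple of it holds in $X$. Hence the convex sets and functions on $X$ are the pull-backs of those on $\wX$. \emph{In all proofs we therefore assume that $X=\wX\subseteq X_\Q$.}

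Convex combinations in $X_\Q$ always have rational weights, and are called \emph{strict} if all weights are positive. The \emph{envelope} of a convex function $f$ on $X$ is the function on $X_\Q$ given by
\[
\widehat f(z)=\inf\Big\{\sum\lambda_if(x_i)~\Big|~z=\sum\lambda_ix_i\text{ is a strict convex combination},~x_i\in X,~f(x_i)<\infty\Big\}.
\]
It is convex and agrees with $f$ on $X$.

\begin{definition}[Independent and parallel elements]
Let $x,y\in\wX$. They are \emph{independent} if $(s,t)\mapsto sx+ty$ is injective on $\Q_+^2$. We say that $y$ is \emph{parallel} to $x$ if $bx+cy=dx$ for some $b,c,d\in\N$.
\end{definition}

\begin{definition}[Segment conditions]
We consider the following conditions on $X$.
\begin{itemize}
\item[(S1)] If $x,y\in\wX$ are independent, then $(1-t)x+ty\in\wX$ for every rational $t\in(0,1)$.
\item[(S2)] If $x,y\in\wX$, $x\ne0$, and $y$ is not parallel to $x$, then $(1-t)x+ty\in\wX$ for arbitrarily small rational $t>0$.
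\end{itemize}
\end{definition}

\begin{remark}\label{rmk S2}
If $X$ is cancellative, then $X_\Q$ embeds in a rational vector space. There independence is linear independence, and $y$ is parallel to $x$ exactly when $y\in\Q x$. So in this case (S1) implies (S2). If $pX=X$, then (S2) holds automatically, with $t=p^{-l}$. \qede
\end{remark}

\subsection{Two tools}
A \emph{violation} of length $n$ for a pair $(f,g)$ consists of $x_i,y_i\in X$ and real numbers $\alpha_i\ge f(x_i)$, $\beta_i\le g(y_i)$, for $1\le i\le n$, such that
\begin{align}\label{violation}
\sum_{i=1}^nx_i=\sum_{i=1}^ny_i,\qquad \sum_{i=1}^n\alpha_i<\sum_{i=1}^n\beta_i.
\end{align}
The next proposition is a version for functions of~\cite[Theorem 17]{JP15}, and its proof follows the method of~\cite{Pal89, JP15}. The difficulty in our problem lies in deciding when a violation can exist.

\begin{prop}[Pairs without violations]\label{prop zorn}
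A pair that has no violation has an interpolant.
\end{prop}

\begin{proof}
Call a subset of the semigroup $S=X\times\R\times\N$ \emph{upper} (\emph{lower}) if it is stable under increasing (decreasing) the real coordinate. The triples $(x,\alpha,1)$ with $\alpha>f(x)$ generate an upper subsemigroup. The triples $(y,\beta,1)$ with $\beta<g(y)$ generate a lower one. Either may be empty. They are disjoint, since a common element would give a violation after a slight decrease of one $\alpha_i$. By Zorn's lemma, they extend to a maximal disjoint couple $(U,L)$ of an upper and a lower subsemigroup.

Suppose that $s\in S\setminus(U\cup L)$. By maximality, $u+ks\in L$ and $l+k's\in U$ for some $k,k'\in\N$, $u\in U\cup\{0\}$ and $l\in L\cup\{0\}$, where $0=(0,0,0)$. Then
\[
k'u+k(l+k's)=k'(u+ks)+kl
\]
lies in $U\cap L$, which is impossible. Thus $U\cup L=S$, and we may define
\[
a(x)=\inf\{\alpha\mid(x,\alpha,1)\in U\}=\sup\{\beta\mid(x,\beta,1)\in L\}.
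\]
Clearly $g\le a\le f$. Given~\eqref{relation} and reals $\alpha_i>a(x_i)$, put $\alpha=\sum m_i\alpha_i/m$. Then $m(x,\alpha,1)\in U$, so $(x,\alpha,1)\notin L$ and $a(x)\le\alpha$. Hence $a$ is convex. By symmetry it is concave.
\end{proof}

The second tool will show that interpolants do not exist.

\begin{prop}\label{prop obstruct}
Let $a$ be generalised affine with $a(0)\ge0$. If $a(x)\le\alpha$ and $a(y)\le\beta$, where $\alpha,\beta\in\R$, then $a(mx+ny)\le m\alpha+n\beta$ for all $m,n\in\N$.
\end{prop}

\begin{proof}
Put $N=m+n$. Concavity, applied to $N\cdot x=1\cdot(Nx)+(N-1)\cdot0$, gives $a(Nx)\le N\alpha$. Likewise $a(Ny)\le N\beta$. Now apply convexity to $N(mx+ny)=m(Nx)+n(Ny)$.
\end{proof}

\section{Examples}\label{sec examples}

\begin{example}[The dyadic plane]\label{ex dyadic}
The group $X=\Z[1/2]^2$ satisfies $2X=X$. Let $A$ be its intersection with the segment from $(1,0)$ to $(0,1)$, and $B$ its intersection with the ray $\Q_+(2,1)$. These sets are convex. They are disjoint, because $(2/3,1/3)\notin X$. Put $f=-1$ on $A$ and $f=\infty$ elsewhere. Put $g=0$ on $B$ and $g=-\infty$ elsewhere. Then $(f,g)$ is a pair. By Proposition~\ref{prop obstruct}, an interpolant would satisfy $a(2,1)\le-3$, whereas $g(2,1)=0$.

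The Stone property fails too. If $C\supseteq A$ and $D\supseteq B$ were complementary convex sets, then the function equal to $-\infty$ on $C$ and $\infty$ on $D$ would be an interpolant. \qede
\end{example}

\begin{remark}
Example~\ref{ex dyadic} contradicts Theorem 4.2 and Corollary 4.2 of~\cite{BG18}. The proof given there divides an element by an integer determined by two relations, and assumes that this integer is a power of $p$. One can arrange this by padding the relations with a point at which both $f$ and $g$ are finite, as we do in Theorem~\ref{thm common}. Such a point need not exist. \qede
\end{remark}

\begin{example}[Monoids that are not semidivisible]\label{ex good}
Every submonoid of $\Q$ satisfies (S1), since it has no independent elements. The monoids
\[
\{0\}\cup\{x\in\Q_+^d\mid x_1+\dots+x_d\ge1\},\qquad (\Z\times\{0\})\cup\{(s,t)\in\Q^2\mid t>0\}
\]
also satisfy (S1), and neither is semidivisible. By Remark~\ref{rmk S2}, all of these monoids satisfy (S2). \qede
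\end{example}

\begin{example}[The integers with a new unit]\label{ex unit}
Let $X=\{0\}\cup\{[k]\mid k\in\Z\}$, where $[k]+[l]=[k+l]$ and the unit $0$ is different from $[0]$. No two elements are independent, so (S1) holds. Condition (S2) fails for $x=[0]$ and $y=[1]$.

Nevertheless $X$ has the Stone property. Its convex sets are the sets $[I]$, where $I$ is a possibly empty interval of $\Z$, and the sets $\{0\}\cup[I]$, where both $I$ and $I\cup\{0\}$ are intervals. Let $A,B$ be disjoint and convex, with $0\notin B$. If $A=\{0\}$, use $A$ and its complement. Otherwise split $[\Z]$ into two intervals containing $A\setminus\{0\}$ and $B$ respectively. Adjoin $0$ to the first if $0\in A$, and to the one containing $[0]$ if $0\notin A$. \qede
\end{example}

\section{Interpolation of extended-valued functions}\label{sec main}

Our main result is the following.

\begin{thm}[Characterisation of the interpolation property]\label{thm main}
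A commutative monoid has the interpolation property if and only if it satisfies {\rm(S1)} and {\rm(S2)}.
\end{thm}

Since $X_\Q$ need not embed in a vector space, we linearise it near one point at a time. For $z\in X_\Q$, put
\begin{align*}
\Phi&=\{u\in X_\Q\mid u+u'=kz\text{ for some }u'\in X_\Q,~k\in\N\},\\
\Phi^\circ&=\{\varepsilon z+u\mid \varepsilon\in\Q_+\setminus\{0\},~u\in\Phi\}.
\end{align*}
The set $\Phi$ is closed under sums and under multiplication by $\Q_+$. Its group of differences $V$ is therefore a rational vector space. The canonical map $\pi:\Phi\to V$ is $\Q_+$-linear, its range spans $V$, and $\pi(u)=\pi(u')$ exactly when $u+v=u'+v$ for some $v\in\Phi$. We call $\pi(u)$ the \emph{image} of $u$. The set $\Phi^\circ$ is closed under positive multiples, and $\Phi^\circ+\Phi\subseteq\Phi^\circ$.

The first assertion below is a form of the classical fact that the archimedean components of a separative semigroup are cancellative~\cite[\S4.3]{CP61}.

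\begin{prop}[Local cancellation]\label{prop cancel}
The map $\pi$ is injective on $\Phi^\circ$. If $z$ is a strict convex combination of $x_1,\dots,x_n$, then these points lie in $\Phi$, and all their strict convex combinations lie in $\Phi^\circ$.
\end{prop}

\begin{proof}
Let $u,u'\in\Phi^\circ$ have the same image. Then $u+kz=u'+kz$ for some $k\in\N$. By induction, $mu+kz=mu'+kz$ for all $m\in\N$. Dividing by $m$ and adding multiples of $z$, we get $u+\varepsilon z=u'+\varepsilon z$ for every rational $\varepsilon>0$. Write $u=\varepsilon z+v$. Then
\[
2u=u+\varepsilon z+v=u'+\varepsilon z+v=u'+u.
\]
By symmetry $2u'=u'+u$, so $u=u'$.

If $z=\sum\lambda_ix_i$ with all $\lambda_i>0$, then $\lambda_ix_i\in\Phi$, and so $x_i\in\Phi$. If all $\mu_i>0$, then $\sum\mu_ix_i=\varepsilon z+\sum(\mu_i-\varepsilon\lambda_i)x_i$ for small $\varepsilon>0$.
\end{proof}

\begin{prop}[From segments to polytopes]\label{prop polytope}
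Assume {\rm(S1)} and {\rm(S2)}. Let $u_1,\dots,u_k\in X\cap\Phi$ have nonzero images.
\begin{itemize}
\item[(a)] If the images do not lie on one line through the origin, then $X$ contains every strict convex combination $u$ of $u_1,\dots,u_k$ with $\pi(u)\ne0$.
\item[(b)] If the images are all equal, then $X$ contains some strict convex combination of $u_1,\dots,u_k$.
\end{itemize}
\end{prop}

\begin{proof}
(a) Elements with linearly independent images are independent, so the case $k=2$ follows from (S1). Let $k\ge3$, $u=\sum\lambda_iu_i$ and $\Lambda=\Q\pi(u)$. At least one image lies off $\Lambda$. Since $\pi(u)\in\Lambda$, at least two do.

There are distinct indices $i,j,l$ such that $\pi(u_i),\pi(u_j)$ are linearly independent and $\pi(u_l)\notin\Lambda$. Indeed, if some $\pi(u_j)$ lies on $\Lambda$, choose $i,l$ with images off $\Lambda$. If none does, choose any $i,j$ with linearly independent images and any third index $l$.

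Replace $u_i,u_j$ by $(\lambda_iu_i+\lambda_ju_j)/(\lambda_i+\lambda_j)$. This point lies in $X$ by (S1) and has nonzero image. A line through the origin containing all $k-1$ remaining images would contain $\pi(u)$, and so would be $\Lambda$. This is excluded by $\pi(u_l)\notin\Lambda$. The claim follows by induction.

(b) By induction it is enough to treat $k=2$. Note that $u_1\ne0$. If $u_2$ is not parallel to $u_1$, use (S2). Otherwise $bu_1+cu_2=du_1$ with $b,c,d\in\N$. Applying $\pi$ gives $b+c=d$, so $u_1$ itself is a strict convex combination of $u_1$ and $u_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm main}]
\emph{Necessity.} Assume the interpolation property. Fix $x,y\in X$, and write $\gamma(t)=(1-t)x+ty$ for $t\in\Q\cap[0,1]$. Let $t_0=n/(m+n)$ with $m,n\in\N$, and let $\ell$ be an affine function on $[0,1]$ with $\ell(t_0)<0$. We claim that
\begin{align}\label{test}
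\text{there is $t\in\Q\cap[0,1]$ with }\ell(t)<0\text{ and }\gamma(t)\in X\cap\Q_+\gamma(t_0).
\end{align}
For $w\in X$ put $f(w)=\inf\{\ell(t)\mid\gamma(t)=w\}$, where $\inf\emptyset=\infty$. This function is convex, because $\gamma$ and $\ell$ preserve convex combinations. Let $g=0$ on the convex set $X\cap\Q_+\gamma(t_0)$, and $g=-\infty$ elsewhere. If~\eqref{test} fails, then $g\le f$, so there is an interpolant $a$. It satisfies $a(0)\ge0$, $a(x)\le\ell(0)$ and $a(y)\le\ell(1)$. Proposition~\ref{prop obstruct} gives
\[
0=g(mx+ny)\le a(mx+ny)\le(m+n)\ell(t_0)<0.
\]
This contradiction proves~\eqref{test}.

If $x,y$ are independent, then $\gamma(t)=\lambda\gamma(t_0)$ forces $1-t=\lambda(1-t_0)$ and $t=\lambda t_0$, so $t=t_0$. Thus~\eqref{test}, with $\ell=-1$, gives (S1).

Now let $x\ne0$, and suppose that $y$ is not parallel to $x$. Given $\varepsilon>0$, take $t_0<\varepsilon$ and $\ell(t)=t-\varepsilon$. By~\eqref{test} there is $t<\varepsilon$ with $\gamma(t)=\lambda\gamma(t_0)\in X$. If $t=0$, then $\lambda>0$ and $x=\lambda(1-t_0)x+\lambda t_0y$, which makes $y$ parallel to $x$. So $t>0$, and (S2) holds.

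\medskip
\emph{Sufficiency.} Assume (S1) and (S2). By Proposition~\ref{prop zorn}, it is enough to show that no pair $(f,g)$ has a violation. Suppose that~\eqref{violation} is a violation of minimal length $n$. Since $g\le f$, we have $n\ge2$. If $x_i=y_j=0$ for some $i,j$, then $\beta_j\le\alpha_i$, and deleting these two terms gives a shorter violation. So, after replacing $(f,g)$ by $(-g,-f)$ if necessary, we may assume that
\[
y_j\ne0\quad\text{for all }j.
\]
Put $s=\sum y_j\in X$ and $z=s/n$. Then $z\notin X$, for otherwise
\[
\sum\beta_j\le ng(z)\le nf(z)\le\sum\alpha_i.
\]
Let $\Phi,\Phi^\circ,V,\pi$ be associated with $z$. Note that $z,s\in\Phi^\circ$.

\smallskip
\emph{Step 1: $\pi(z)\ne0$, the $\pi(x_i)$ are not all equal, and the $\pi(y_j)$ are not all equal.}
If $\pi(z)=0$, then $\pi(z)=\pi(s)$, so $z=s\in X$ by Proposition~\ref{prop cancel}. If the $\pi(x_i)$ are all equal, they equal $\pi(z)$. By Proposition~\ref{prop polytope}(b), some strict convex combination of the $x_i$ lies in $X$. It lies in $\Phi^\circ$ and has image $\pi(z)$, so it equals $z$. Both cases contradict $z\notin X$. The same argument applies to the $y_j$.

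\smallskip
\emph{Step 2: there is $v\in X\cap\Phi^\circ$ with $\pi(v)=\theta\pi(z)$, where $\theta<1$ and $\theta\ne0$.}
We first find $j$ with $\pi(y_j)=\theta_0\pi(z)$ and $\theta_0<1$. This is clear if some $\pi(y_j)$ is zero. Otherwise, Proposition~\ref{prop polytope}(a) and $z\notin X$ show that all the $\pi(y_j)$ lie on the line $\Q\pi(z)$. Their mean is $\pi(z)$ and they are not all equal, so such a $j$ exists.

If $s$ is parallel to $y_j$, then $dy_j=by_j+cs$ with $b,c,d\in\N$. This shows that $y_j\in\Phi^\circ$ and $\theta_0\ne0$, and we take $v=y_j$. If $s$ is not parallel to $y_j$, then (S2) applies because $y_j\ne0$. We take $v=(1-t)y_j+ts\in X$ with $t>0$ small enough.

\smallskip
\emph{Step 3: $\dim V=1$.}
Otherwise there is $u\in\Phi$ with $\pi(u)\notin\Q\pi(z)$. Write $u+u'=kz$, so that $u'\in\Phi$. After multiplying by a positive integer, we may assume that $u,u'\in X$ and $k>2$. The images of $u$ and $u'$ are linearly independent. Choose a rational $\lambda\in(0,1)$ with $(1-\lambda)\theta+\lambda k/2=1$. The point
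\[
(1-\lambda)v+\tfrac\lambda2u+\tfrac\lambda2u'
\]
lies in $\Phi^\circ$ and has image $\pi(z)$, so it equals $z$. By Proposition~\ref{prop polytope}(a) it lies in $X$, a contradiction.

\smallskip
\emph{Step 4: two piecewise affine functions.}
Identify $V$ with $\Q$ so that $\pi(z)=1$. Let $I$ and $J$ be the real intervals spanned by the $\pi(x_i)$ and by the $\pi(y_j)$ respectively. By Step 1, both contain $1$ in their interior. Define
\begin{align*}
\varphi(r)&=\min\Big\{\sum\lambda_i\alpha_i~\Big|~\sum\lambda_i\pi(x_i)=r\Big\},\quad r\in I,\\
\psi(r)&=\max\Big\{\sum\lambda_j\beta_j~\Big|~\sum\lambda_j\pi(y_j)=r\Big\},\quad r\in J,
\end{align*}
where $\lambda$ ranges over real probability vectors. These functions are continuous and piecewise affine, with break points among the $\pi(x_i)$ and $\pi(y_j)$. By~\eqref{violation}, $\varphi(1)<\psi(1)$. For $u\in X\cap\Phi^\circ$ we have
\begin{align}\label{compare}
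\pi(u)\in\inte\,I~\Longrightarrow~f(u)\le\varphi(\pi(u)),\qquad
\pi(u)\in\inte\,J~\Longrightarrow~g(u)\ge\psi(\pi(u)).
\end{align}
Indeed, suppose that $\pi(u)\in\inte\,I$. The admissible vectors $\lambda$ form a rational polytope that contains a vector with all entries positive. So the rational vectors with all entries positive are dense in it. For each of them, $\sum\lambda_ix_i=u$ by Proposition~\ref{prop cancel}, and hence $f(u)\le\sum\lambda_i\alpha_i$. This proves the first implication. The second is symmetric.

\smallskip
\emph{Step 5: the contradiction.}
The minimum of $\varphi-\psi$ on $I\cap J$ is negative. It is attained at a point $r=\pi(u_0)$, where $u_0$ is one of the $x_i$ or $y_j$. Put $w=s$ if $r\le1$, and $w=v$ if $r>1$. In both cases $w\in X\cap\Phi^\circ$ and $\pi(w)\ne0$. For all small $t>0$, the number $(1-t)r+t\pi(w)$ lies in $\inte\,I\cap\inte\,J$, and $\varphi<\psi$ there.

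Let $u$ be any element of $X\cap\Phi$ with image $r$. For rational $t\in(0,1)$, the point $(1-t)u+tw$ lies in $\Phi^\circ$. By~\eqref{compare} and $g\le f$, it does not lie in $X$ when $t$ is small. So (S2) shows that either $u=0$ or $w$ is parallel to $u$. In the second case $du=bu+cw$ with $b,c,d\in\N$, which gives $u\in\Phi^\circ$ and $r\ne0$. Thus $u=0$ if $r=0$, and $u\in\Phi^\circ$ if $r\ne0$. In either case, by Proposition~\ref{prop cancel},
\begin{align}\label{unique}
u_0\text{ is the only element of $X\cap\Phi$ with image }r.
\end{align}

We claim that $f(u_0)\le\varphi(r)$. If $r$ is an endpoint of $I$, then $\varphi(r)=\alpha_i$ for some $i$ with $\pi(x_i)=r$, and $x_i=u_0$ by~\eqref{unique}. If $r\in\inte\,I$, then by~\eqref{compare} we only need $u_0\in\Phi^\circ$. We have shown this for $r\ne0$. If $r=0$, some strict convex combination of the $x_i$ has image $0$. A positive integer multiple of it lies in $X\cap\Phi^\circ$, and equals $u_0$ by~\eqref{unique}. The claim follows.

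In the same way, $g(u_0)\ge\psi(r)$. Hence $f(u_0)\le\varphi(r)<\psi(r)\le g(u_0)$, contrary to $g\le f$.
\end{proof}

In particular, the monoids of Example~\ref{ex good} have the interpolation property. Example~\ref{ex unit} shows that (S2) cannot be dropped, and that the Stone property does not imply the interpolation property in general. For the following two classes it does.

\begin{cor}[Semidivisible and cancellative monoids]\label{cor stone}
Suppose that $X$ is semidivisible or cancellative. Then the interpolation property, the Stone property and {\rm(S1)} are equivalent.
\end{cor}

\begin{proof}
By Remark~\ref{rmk S2} and Theorem~\ref{thm main}, (S1) implies the interpolation property. Assume the interpolation property, and let $A,B$ be disjoint convex sets. Define $f,g$ from $A,B$ as in Example~\ref{ex dyadic}. If $a$ is an interpolant, then $\{a<0\}$ and $\{a\ge0\}$ are complementary convex sets containing $A$ and $B$.

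Finally, suppose that $x,y$ are independent and $z=(mx+ny)/(m+n)\notin X$. Let $A$ be the intersection of $X$ with the segment from $x$ to $y$, and let $B=X\cap\Q_+z$. These are disjoint convex sets. If complementary convex sets $C\supseteq A$ and $D\supseteq B$ existed, then the function equal to $-\infty$ on $C$ and $\infty$ on $D$ would contradict Proposition~\ref{prop obstruct} at $mx+ny$. So the Stone property implies (S1).
\end{proof}

\begin{cor}[Groups]\label{cor group}
A group $X$ has the interpolation property if and only if it has rank at most one or $X/X_{\rm tor}$ is divisible.
\end{cor}

\begin{proof}
Either condition gives (S1). Conversely, assume (S1) and let the rank be at least two. Given $x\ne0$ in $X$, choose $y\in X$ independent of $x$. Applying (S1) to $y$ and $y+x$ gives $y+tx\in X$, and hence $tx\in X$, for every rational $t\in(0,1)$.
\end{proof}

\section*{Part II: Finite values and duality}

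\section{Interpolation of functions with finite values}\label{sec finite}

\subsection{A common finite point}

\begin{definition}[Weakly divisible monoid]
A monoid $X$ is \emph{weakly divisible} if for every $s\in\wX$ there are infinitely many $N\in\N$ with $s/N\in\wX$.
\end{definition}

Every semidivisible monoid is weakly divisible. A subgroup of $\Q$ containing $\Z$ is cyclic exactly when it contains only finitely many of the numbers $1/N$. Hence a group $X$ fails to be weakly divisible exactly when
\begin{align}\label{pure}
\wX\cap\Q x=\Z x\quad\text{for some }x\in\wX\setminus\{0\},
\end{align}
that is, when $\wX$ has a nonzero pure cyclic subgroup.

The next proof adapts the padding device of~\cite[Proposition 2.6]{BG18}.

\begin{thm}[Interpolation with a common finite point]\label{thm common}
Let $(f,g)$ be a pair on a monoid $X$, and suppose that $f(w)$ and $g(w)$ are finite for some $w\in X$. Then an interpolant exists in each of the following cases:
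\begin{itemize}
\item[(a)] $X$ is semidivisible;
\item[(b)] $X$ is weakly divisible and $w=0$;
\item[(c)] $X$ is a weakly divisible group.
\end{itemize}
\end{thm}

\begin{proof}
Case (c) reduces to (b) by translation. Suppose that~\eqref{violation} is a violation, and put $s=\sum x_i$. In cases (a) and (b) there are arbitrarily large $N$ with $s/N,w/N\in X$. Write $N=kn+r$ with $0\le r<n$, and put $u=k(s/N)+r(w/N)\in X$. Then
\[
Nu=k\sum x_i+rw=k\sum y_i+rw,
\]
and so
\[
k\sum\beta_i+rg(w)\le Ng(u)\le Nf(u)\le k\sum\alpha_i+rf(w).
\]
Dividing by $k$ and letting $N\to\infty$ contradicts~\eqref{violation}. Now apply Proposition~\ref{prop zorn}.
\end{proof}

\subsection{The exact conditions for groups}
Groups of rank at most one are covered by Corollary~\ref{cor group}. By a \emph{seminorm} on $X_\Q$ we mean a subadditive function $q:X_\Q\to[0,\infty)$ with $q(tv)=|t|q(v)$ for all $t\in\Q$. Part (c) below rests on the known fact that proper closed subgroups of a countable direct sum of lines are annihilated by nontrivial characters; see~\cite{BHM75, Ban91}. We include the short argument in the case needed.

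\begin{thm}[Finite interpolation on groups]\label{thm groups}
Let $X$ be a group of rank at least two.
\begin{itemize}
\item[(a)] Every pair that is finite at a common point has an interpolant if and only if $X$ is weakly divisible.
\item[(b)] Every real-valued pair has an interpolant if and only if $\wX$ is dense in $X_\Q$ for every seminorm.
\item[(c)] If the rank is countable, the conditions in {\rm(b)} hold if and only if $\Hom(X,\Z)=0$.
\end{itemize}
\end{thm}

\begin{proof}
We use the same obstruction in (a) and (b). Given $x\in X\setminus\{0\}$, choose $y\in X$ independent of $x$, and a linear map $\phi:X_\Q\to\Q$ with $\phi(x)=1$ and $\phi(y)=\phi(x-y)=1/2$. A pair satisfying
\begin{align}\label{cross}
f(0)=f(x)=0,\qquad g(y)=g(x-y)=\delta\in(0,\infty)
\end{align}
has no interpolant $a$. Indeed, Proposition~\ref{prop obstruct}, applied to $-a$ at the points $y$ and $x-y$, would give $a(x)\ge2\delta$.

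(a) Sufficiency is Theorem~\ref{thm common}(c). Conversely, let $x$ satisfy~\eqref{pure}. Put $f=0$ on the convex set $\Z x$ and $f=\infty$ elsewhere, and put $g=\frac12-|\phi-\frac12|$. Since $\phi$ takes integer values on $\Z x$, this is a pair. It is finite at $0$ and satisfies~\eqref{cross}.

(b) Assume density, and let $(f,g)$ be a real-valued pair. Every $z\in X_\Q$ is a convex combination of $0$ and a point of $X$, so $\widehat f(z)<\infty$. Since $2f(0)\le\widehat f(z)+\widehat f(-z)$, the envelope $\widehat f$ is real-valued. The same applies to $-g$. So $h=\widehat f+\widehat{(-g)}$ is a real-valued convex function on $X_\Q$, and $h\ge0$ on $X$.

A violation would give $h(z)<0$ at $z=\frac1n\sum x_i$. The set
\[
U=\{v\in X_\Q\mid h(z+v)<0,~h(z-v)<0\}
\]
is then convex and symmetric. It is absorbing, because $h(z+tv)\le(1-t)h(z)+th(z+v)$ for rational $t\in(0,1)$. Its gauge $q$ is a seminorm with $\{q<1\}\subseteq U$. By density, there is $x\in X$ with $q(x-z)<1$. Then $h(x)<0$, a contradiction. So Proposition~\ref{prop zorn} gives an interpolant.

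Conversely, suppose that $X$ is not dense for a seminorm $q$. Then there is $x\in X$ with
\[
\delta=\inf_{w\in X}q(w-x/2)>0.
\]
For otherwise the closure of $X$ would be stable under halving. It would then contain all dyadic multiples of elements of $X$, and these are dense in $X_\Q$. Define
\[
f(w)=q\big(w-\phi(w)x\big),\qquad g(w)=\delta-\big|\phi(w)-\tfrac12\big|\,q(x).
\]
Then $f$ is convex, $g$ is concave, and $f(w)-g(w)\ge q(w-x/2)-\delta\ge0$ for $w\in X$. This real-valued pair satisfies~\eqref{cross}.

(c) A nonzero homomorphism $\psi:X\to\Z$ extends linearly to $X_\Q$. A point where $\psi=1/2$ is not in the closure of $X$ for the seminorm $|\psi|$.

Conversely, suppose that $X$ is not dense for $q$. Write $E=\R\otimes X$ as an increasing union of finite-dimensional subspaces $E_n$, each spanned by elements of $X$. The seminorm $q$ is Lipschitz on the rational points of each $E_n$, so it extends to a seminorm on $E$. Let $H\ne E$ be the $q$-closure of $X$ in $E$. Each $H\cap E_n$ is a closed subgroup of $E_n$ containing a basis. Thus $K_n=E_n/(H\cap E_n)$ is a compact abelian group, and it embeds as a closed subgroup of $K_{n+1}$. We may assume that $K_1\ne0$.

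Choose a nontrivial continuous character of $K_1$, and extend it successively to $K_2,K_3,\dots$. We obtain a nonzero homomorphism $E\to\R/\Z$ that vanishes on $H$ and is continuous on each $E_n$. On each $E_n$ it lifts uniquely to a linear functional. These lifts form a nonzero linear functional $\psi$ on $E$ with $\psi(X)\subseteq\Z$. Since $X$ spans $E$, the restriction of $\psi$ to $X$ is nonzero.
\end{proof}

\begin{example}[The conditions are distinct]
Let $S$ be the group of rationals with square-free denominator. Then $S^2$ is weakly divisible but not semidivisible. The group $\Z[1/2]\times\Z[1/3]$ has no nonzero homomorphism to $\Z$, so all its real-valued pairs have interpolants. It is not weakly divisible, since $(1,1)$ is divisible by no integer $N>1$. \qede
\end{example}

\begin{example}[Uncountable rank]
Countability is needed in Theorem~\ref{thm groups}(c). Let $X$ be the group of integer-valued functions in $L^1[0,1]$, a familiar example in this area~\cite{Ban91}. The constant $1/2$ lies in $X_\Q$ and has distance $1/2$ from $X$. So real-valued interpolation fails.

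Yet $\Hom(X,\Z)=0$, by a standard argument (compare~\cite{Dud61}). Suppose that $\psi:X\to\Z$ is a nonzero homomorphism. Each element of $X$ is a sum of elements of arbitrarily small norm, so $\psi$ vanishes on no neighbourhood of $0$. Put $N_1=1$. Given $N_k$, choose $x_k$ with $\psi(x_k)\ne0$ and $\|N_kx_k\|\le2^{-k}$. Put $S_k=\sum_{j\le k}N_j\psi(x_j)$, and choose a multiple $N_{k+1}$ of $N_k$ exceeding $|S_k|+k$. Then $x=\sum N_kx_k\in X$ satisfies $\psi(x)\equiv S_k\pmod{N_{k+1}}$. Hence $S_k=\psi(x)$ for all $k\ge|\psi(x)|$, although $S_{k+1}\ne S_k$. \qede
\end{example}

\section{Fenchel duality}\label{sec fenchel}

Let $X,Y$ be groups and $T:X\to Y$ an additive map. In this section both $f:X\to(-\infty,\infty]$ and $g:Y\to(-\infty,\infty]$ are convex. Write $\dom f=\{f<\infty\}$, and put $f^\star(\phi)=\sup(\phi-f)$ for additive real-valued $\phi$. The primal and dual values are
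\[
P=\inf_{x\in X}\big\{f(x)+g(Tx)\big\},\qquad D=\sup_{\phi\in\Hom(Y,\R)}\big\{-f^\star(\phi\circ T)-g^\star(-\phi)\big\}.
\]
The core condition of~\cite{BG18} reads
\begin{align}\label{core}
\text{for every $y\in Y$ there are $n\in\N$ and $u\in\dom g-T\,\dom f$ with $nu=y$.}
\end{align}
Under~\eqref{core}, strong duality is stated in~\cite[Theorem 5.3]{BG18} for semidivisible $X$. For scalar functions the exact hypothesis is the following. There is no exception in rank one.

\begin{thm}[Groups with Fenchel duality]\label{thm fenchel}
A group $X$ is weakly divisible if and only if $P=D$ for all $Y,T,f,g$ satisfying~\eqref{core}. In that case $D$ is attained when it is finite.
\end{thm}

\begin{proof}
All the data pass to the quotients by torsion, and $T$ extends to a linear map $X_\Q\to Y_\Q$. Let $X$ be weakly divisible. Taking $y=0$ in~\eqref{core} gives $w\in\dom f$ with $Tw\in\dom g$. So $P<\infty$. The inequality $D\le P$ follows from the definitions, and we may assume that $P$ is finite. Define a convex function on $Y_\Q$ by
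\[
h(u)=\inf\big\{\alpha+\beta~\big|~z\in X_\Q,~\alpha,\beta\in\R,~\alpha\ge\widehat f(z),~\beta\ge\widehat g(Tz+u)\big\}.
\]

We claim that $h(0)=P$. Clearly $h(0)\le P$. Let $\alpha\ge\widehat f(z)$ and $\beta\ge\widehat g(Tz)$. By weak divisibility, the subgroup $\{t\in\Q\mid t(z-w)\in X\}$ is dense in $\Q$. For $t\in(0,1)$ in this subgroup, the point $(1-t)w+tz$ lies in $X$, and so
\[
P\le(1-t)\big(f(w)+g(Tw)\big)+t(\alpha+\beta).
\]
Letting $t\to1$ proves the claim.

The rest is the classical argument. By~\eqref{core} and convexity, for each $u\in Y_\Q$ we have $h(tu)<\infty$ for all small rational $t>0$. Since $h(0)$ is finite, the directional derivative
\[
p(u)=\inf_{t\in\Q,~t>0}\frac{h(tu)-P}{t}
\]
is real-valued and sublinear over $\Q$. The Hahn--Banach theorem for rational vector spaces gives an additive $\phi:Y_\Q\to\R$ with $-\phi\le p\le h-P$. For $x\in\dom f$ and $y\in\dom g$ it follows that
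\[
f(x)+g(y)\ge h(y-Tx)\ge P-\phi(y)+\phi(Tx).
\]
Hence $-f^\star(\phi\circ T)-g^\star(-\phi)\ge P$. So $D=P$, and the supremum is attained.

Conversely, let $x$ satisfy~\eqref{pure}. Take $Y=\Q$ and a linear map $T:X_\Q\to\Q$ with $Tx=1$. Let $f=0$ on $\Z x$ and $f=\infty$ elsewhere, and let $g(t)=|t-\frac12|$. Then~\eqref{core} holds and $P=1/2$. Every additive $\phi:\Q\to\R$ has the form $t\mapsto ct$, and $f^\star(\phi\circ T)=\infty$ unless $c=0$. Therefore $D=\inf g=0$.
\end{proof}

\section{Conclusion}\label{sec conc}
Interpolation of arbitrary convex and concave functions on a commutative monoid is decided by conditions on two elements at a time. When the functions are required to take finite values, we have exact conditions for groups, but only sufficient ones for general monoids. It would be interesting to find an analogue of Theorem~\ref{thm main} for real-valued pairs. We have also left aside functions with values in an ordered group, which are considered in~\cite[Part II]{BG18}.

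\begin{thebibliography}{BHM75}

\bibitem[Ban91]{Ban91} W. Banaszczyk, \emph{Additive subgroups of topological vector spaces}, Lecture Notes in Math. 1466, Springer, Berlin, 1991.

\bibitem[BG18]{BG18} J. M. Borwein and O. Giladi, \emph{Convex analysis in groups and semigroups: a sampler}, Math. Program. 168 (2018), 11--53. Numbered references are to arXiv:1510.04480.

\bibitem[BHM75]{BHM75} R. Brown, P. J. Higgins and S. A. Morris, \emph{Countable products and sums of lines and circles: their closed subgroups, quotients and duality properties}, Math. Proc. Cambridge Philos. Soc. 78 (1975), 19--32.

\bibitem[CP61]{CP61} A. H. Clifford and G. B. Preston, \emph{The algebraic theory of semigroups, Vol. I}, Amer. Math. Soc., Providence, RI, 1961.

\bibitem[Dud61]{Dud61} R. M. Dudley, \emph{Continuity of homomorphisms}, Duke Math. J. 28 (1961), 587--594.

\bibitem[JL09]{JL09} W. Jarczyk and M. Laczkovich, \emph{Convexity on abelian groups}, J. Convex Anal. 16 (2009), 33--48.

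\bibitem[JP15]{JP15} W. Jarczyk and Zs. P\'ales, \emph{Convexity and a Stone-type theorem for convex sets in abelian semigroup setting}, Semigroup Forum 90 (2015), 207--219. Numbered references are to arXiv:1512.07275.

\bibitem[Kau66]{Kau66} R. Kaufman, \emph{Interpolation of additive functionals}, Studia Math. 27 (1966), 269--272.

\bibitem[LM25]{LM25} J. Li and G. Mastroeni, \emph{Convex analysis in groups and semigroups and applications to separation and optimization}, J. Convex Anal. 32 (2025), 989--1022.

\bibitem[LM26]{LM26} J. Li and G. Mastroeni, \emph{New separation theorems between convex sets in groups and applications}, arXiv:2611.39590 (2026).

\bibitem[MO53]{MO53} S. Mazur and W. Orlicz, \emph{Sur les espaces m\'etriques lin\'eaires II}, Studia Math. 13 (1953), 137--179.

\bibitem[P\'al89]{Pal89} Zs. P\'ales, \emph{A Stone-type theorem for Abelian semigroups}, Arch. Math. (Basel) 52 (1989), 265--268.

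\end{thebibliography}

\end{document}
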